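# Few Quasimetrics Are Value Functions: A Three-Halves Law for Goal-Reaching RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal goal-reaching costs form a quasimetric, and every quasimetric arises in this way if there may be as many actions as states. This paper asks how much of that equivalence survives with fewer actions. For MDPs with $N$ states and $2\le k\le N$ actions, describing all optimal values to within a small constant fraction of a diameter bound $H$ takes $\widetilde\Theta(\min\{NkH,\ N^{3/2}k^{1/2}\})$ bits. General quasimetrics take $\Theta(N^2)$ bits, and deterministic MDPs take $\widetilde O(Nk)$. The upper bound comes from a horizon-free sparsification theorem for MDPs. The lower bound comes from an exact construction, which also reveals a threshold. To realize every $n$-point quasimetric of fixed aspect ratio $\Phi$ at polynomial scale, two-action MDPs need $\widetilde\Theta(n^{3/2})$ states if $1<\Phi<2$, and $\widetilde\Theta(n^2)$ states if $\Phi>2$.

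## 1 Introduction

A goal-reaching agent needs a cost-to-go for every pair of states. Learning this table is easier if we know in advance which tables can occur.

Wang et al. (2023) base Quasimetric RL on an exact answer: the possible tables are the quasimetrics. Their proof turns a quasimetric into an MDP with one action for each state. Their discretized MountainCar environment, by contrast, has 25,600 states and three actions.

*How large is the class of value functions when actions are few?*

For deterministic dynamics, counting shows that it is small. For stochastic dynamics, counting gives nothing, since two actions already provide more free parameters than the table has entries. Replacing each transition distribution by samples helps at short horizons, but the number of samples required grows without bound with the horizon (Chen et al., 2023). It is therefore conceivable that two actions and a long horizon produce essentially every quasimetric.

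We show that the class does grow with the horizon, but stops at exponent $3/2$. Our results are the following.

- We determine the description length of the value class, up to logarithms, jointly in the number of states, the number of actions and the diameter (Section 2).
- We show that every MDP has an emulator with $\widetilde O(N^{3/2}k^{1/2}/\varepsilon)$ transitions, whatever its horizon and costs (Section 3.1).
- We prove that this exponent is optimal, by storing values in transition probabilities and letting the agent read them out through rejection sampling (Section 3.2).
- We determine how many hidden states restore the value–quasimetric equivalence with two actions. The exponent jumps at aspect ratio two (Section 3.3).

## 2 Most Quasimetrics Are Not Value Functions

### 2.1 Goal-Reaching MDPs

An MDP has a finite set $\mathcal S$ of $N\ge2$ states. A *$k$-action* MDP has at most $k$ actions at each state. Action $a$ at state $x$ has cost $c(x,a)>0$ and next-state distribution $P_{x,a}$. A *transition* is a triple $(x,a,y)$ with $P_{x,a}(y)>0$.

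We write $d(x,g)=-V^*(x;g)$ for the least expected total cost of reaching $g$ from $x$. It vanishes on the diagonal and satisfies the triangle inequality.

An MDP has *unit cost* if $c\equiv1$. Allowing arbitrary costs $c\ge1$ gives the same value functions. Indeed, an action of cost $c$ can be replaced by a unit-cost action that executes it with probability $1/c$ and otherwise stays put.

Let $\mathcal V(N,k,H)$ be the set of functions $d$ of unit-cost $k$-action MDPs on $[N]$ with diameter $\max d\le H$. Let $\mathrm{Bits}_\varepsilon(N,k,H)$ be the binary logarithm of the smallest size of an $\varepsilon H$-cover of this set in the supremum norm.

### 2.2 The Size of the Value Class

**Theorem 1 (Three-Halves Law).** *There is an absolute constant $C$ with the following property. Let $N\ge C$, $2\le k\le N$, $H\ge C\log N$ and $0<\varepsilon<1/24$. Put*
$$\Psi=\min\{NkH,\ N^{3/2}k^{1/2}\}.$$
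*Then*
$$\frac{\Psi}{C\log^3N}\ \le\ \mathrm{Bits}_\varepsilon(N,k,H)\ \le\ \frac{C\,\Psi}{\varepsilon^2}\log^2\frac{NH}{\varepsilon}.$$
*Moreover, there is a set of at least $\Psi/(C\log^3N)$ state–goal pairs on which $\mathcal V(N,k,H)$ attains every pattern of the values $H/4$ and $H/3$.*

Appendix A contains the proofs of all four theorems. At constant accuracy and polynomial $H$, the classes compare as follows.

| Class | Bits |
|---|---|
| Deterministic, $k$ actions | $\widetilde O(Nk)$ |
| Stochastic, $k$ actions, $H\le\sqrt{N/k}$ | $\widetilde\Theta(NkH)$ |
| Stochastic, $k$ actions, $H\ge\sqrt{N/k}$ | $\widetilde\Theta(N^{3/2}k^{1/2})$ |
| All quasimetrics | $\Theta(N^2)$ |

**Nearly one action per state is necessary.** All $2^{N(N-1)}$ tables with zero diagonal and other entries in $\{H/4,H/3\}$ are quasimetrics. They are pairwise $H/12$ apart, so at most $2^{\mathrm{Bits}_{1/50}}$ of them lie within $H/50$ of $\mathcal V(N,k,H)$. This is a $2^{-\Omega(N^2)}$ fraction unless $k=\Omega(N/\log^4(NH))$.

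## 3 Compressing and Realizing Value Functions

### 3.1 Landmarks Shorten the Horizon

Fix a number $B$. Split each transition distribution into its $B$ likeliest outcomes, the *head*, and the remaining *tail*. Choose about $N/B$ random *landmarks*, and store their distances to all goals.

- **Locally**, every action lands on a landmark with probability at least $1/B$ times its tail mass.
- **Globally**, every policy therefore draws from tails at most $B$ times in expectation before meeting a landmark, however many steps it takes.

So we can keep the heads exactly and sample the tails as though the horizon were $B$. This costs about $NkB$ for the dynamics and $N^2/B$ for the landmarks. The two terms balance at $B=\sqrt{N/k}$.

**Theorem 2 (Sparse Emulation).** *Consider a $k$-action MDP on $N$ states with arbitrary positive costs. Let $G$ be a set of $n$ goals with $d\le H$ on $\mathcal S\times G$, and let $0<\varepsilon\le1$. There is an MDP on $\mathcal S$ with*
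$$O\big(\varepsilon^{-1}N\sqrt{nk}\,\log(Nk)\big)$$
*transitions whose optimal cost $\hat d$ satisfies $|\hat d-d|\le\varepsilon H$ on $\mathcal S\times G$.*

*If the original costs are at least $1$, so are the new ones, and one can alternatively achieve $O(\varepsilon^{-2}NkH\log(Nk))$ transitions.*

The new MDP may have more than $k$ actions at its landmarks. For $G=\mathcal S$, small constant $\varepsilon$ and costs at least $1$, the better of the two bounds is optimal up to logarithms (Appendix A.4).

### 3.2 Rejection Sampling Reads Out Probabilities

**A lottery analogy.** Arrange $n$ destinations in a $\sqrt n\times\sqrt n$ grid. A town has one ticket machine for each row. A machine prints a random column, and a traveler pays for draws until the desired column appears. The expected expense is inversely proportional to a single printing probability. Thus $\sqrt n$ machines and $\sqrt n$ kinds of ticket encode $n$ independent prices.

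A traveler could cheat by using another row's machine. Printing the row on the ticket would prevent this, but would require $n$ kinds of ticket. Instead, the machine prints one random symbol of a codeword for its row. The wrong machine then produces a valid ticket too rarely to be worth using.

**Theorem 3 (Exact Realization; Informal).** *Prescribe the distances from $r$ sources to $n$ goals, all within a fixed factor less than two of each other. For any $w\le n$, they are realized exactly, up to scale, by a unit-cost $k$-action MDP with diameter $\widetilde O(w)$ and*
$$\widetilde O\Big(n+rw+\frac{rn}{wk}\Big)$$
*states.*

Taking $n\approx N$, $w\approx\min\{H,\sqrt{N/k}\}$ and $r\approx wk$ gives about $\Psi$ independent values, as Theorem 1 requires.

### 3.3 From Counting to Equivalence

Hidden states can compensate for missing actions. An MDP *realizes* a quasimetric $\rho$ on $X$ *at scale* $\lambda$ if $X\subseteq\mathcal S$ and $d=\lambda\rho$ on $X\times X$. Let $\mathcal Q(n,\Phi)$ be the set of $n$-point quasimetrics with off-diagonal values in $[1,\Phi]$.

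For every $\Phi>1$, counting shows that deterministic unit-cost two-action MDPs need $\Omega(n^2/\log n)$ states to realize all of $\mathcal Q(n,\Phi)$. Randomness gives a polynomial saving for $\Phi<2$, and none for $\Phi>2$.

**Theorem 4 (Threshold at Two).** *Fix $\Phi$, and let $n$ be sufficiently large.*

*(a) Let $1<\Phi<2$. Every member of $\mathcal Q(n,\Phi)$ is realized at scale $n$ by a unit-cost two-action MDP with $O(n^{3/2}\sqrt{\log n})$ states. For every $\lambda\ge1$, some member needs $\Omega(n^{3/2}/\log^2(n\lambda))$ states in any such realization at scale at most $\lambda$.*

*(b) Let $\Phi>2$. Then $O(n^2)$ states suffice at scale $n$. For fixed $1\le D<\Phi/2$, there is $\rho\in\mathcal Q(n,\Phi)$ such that every MDP with $\rho\le d\le D\rho$ on $X\times X$ has $\Omega(n^2/\log^2n)$ state–action pairs. This holds for arbitrary positive costs.*

Two is the aspect ratio above which the triangle inequality becomes a constraint. Below it, redeeming a ticket for the wrong destination and traveling onward never pays. Above it, this can be a shortcut, and part (b) shows that no small MDP can block all such shortcuts.

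## 4 Related Work

**Quasimetric value functions.** The triangle inequality is used as an inductive bias by Pitis et al. (2020), Wang & Isola (2022) and Myers et al. (2025), among others. The closest result is Theorem 1 of Wang et al. (2023), which leaves the action set unrestricted. We know of no earlier horizon-independent subquadratic emulator for bounded action sets, nor of a polynomial separation between the description lengths of deterministic and stochastic value functions.

**Sampling in stochastic shortest paths.** Following Tarbouriech et al. (2021), Chen et al. (2023) determine the sample complexity of learning a policy from a generative model. In our normalization it is $\widetilde\Theta(NkH/\varepsilon^2)$. The $NkH$ branch of our upper bound is this familiar rate, and we do not claim it as new. Their lower bound concerns samples and keeps growing with $H$, whereas description length saturates. Our quadratic correction in Appendix A.2 is a form of the total-variance argument of Azar et al. (2013).

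**Sparsifiers and landmarks.** Uncontrolled Markov chains have nearly linear spectral sparsifiers (Cohen et al., 2017; Jambulapati et al., 2024). Our lower bound shows that optimal goal-reaching values admit no nearly linear description once there are two actions. Landmarks have a long history in RL (Kaelbling, 1993; Denis, 2019), and random hitting sets are standard in distance oracles (Thorup & Zwick, 2005). Our landmarks hit blocks of outcomes sorted by probability, and need not be close to other states.

**Circuit complexity.** The grid in Section 3.2 resembles Lupanov's construction of nondeterministic branching programs of square-root size. The rectangle-free graphs in Theorem 4(b) follow Nechiporuk's lower bounds for rectifier networks. Jukna (2012) covers both. Comparing random codeword symbols is the standard randomized equality test (Kushilevitz & Nisan, 1997).

## 5 Implications

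With few actions, value functions have much more structure than the triangle inequality expresses. They are also polynomially richer than their deterministic counterparts.

**Learning from labeled pairs.** Suppose we observe $d(s,g)$ on pairs drawn independently from an unknown distribution. Choose any cover element within $\varepsilon H$ of all labels. By a union bound, $O((\mathrm{Bits}_\varepsilon+\log(1/\delta))/\eta)$ labels ensure, with probability $1-\delta$, that it is this accurate outside a set of mass $\eta$. Conversely, draw pairs uniformly from the set in Theorem 1 and assign their values at random. With half as many labels as pairs, any learner errs on at least a quarter of them in expectation. At constant accuracy, the label complexity is therefore $\widetilde\Theta(\Psi)$.

**Critic size.** Any architecture that approximates all of $\mathcal V(N,k,H)$ needs $\widetilde\Omega(\Psi)$ bits. With a fixed distance head and a long horizon, this means $\widetilde\Omega(\sqrt{Nk})$ bits of latent code per state.

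**What remains open.** We have not matched the logarithms or the dependence on $\varepsilon$, and Theorem 4 omits $\Phi=2$. Our emulator is built from the true distances. Whether a trainable quasimetric model attains the same size is a separate question.

## A Proofs

### A.1 Three Basic Lemmas

Write $Pv=\sum_yP(y)v(y)$. The *residual* of $v:\mathcal S\to\mathbb R$ at $(x,a)$ is
$$c(x,a)+P_{x,a}v-v(x).$$
If $d(\cdot,g)$ is finite, the Bellman equation says that its residuals are nonnegative, and that every $x\ne g$ has an action with residual zero. We call these actions optimal.

**Lemma 5 (Comparison).** *Let $v(g)=0$.*

*(i) If all residuals of $v$ at states $x\neq g$ are nonnegative, then $v\le d(\cdot,g)$.*

*(ii) If $v\ge0$ and every $x\ne g$ has an action with nonpositive residual, then $d(\cdot,g)\le v$.*

*Proof.* Costs are bounded away from zero, so a policy with finite expected cost reaches $g$ in finite expected time. Summing residuals along its trajectory gives (i). For (ii), follow the indicated actions from $x$ and stop at $g$. The expected cost of the first $t$ steps is at most $v(x)$. Let $t\to\infty$. ∎

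**Lemma 6 (Rounding).** *Fix $G\subseteq\mathcal S$, $H\ge1$ and $0<\varepsilon\le1$. Consider MDPs on $\mathcal S$ with costs at least $1$, at most $t$ transitions, and $d\le2H$ on $\mathcal S\times G$. Their functions $d|_{\mathcal S\times G}$ have an $\varepsilon H$-cover of log-size $O(t\log(NH/\varepsilon))$.*

*Proof.* Let $\beta=\varepsilon/8$ and $M=\lceil4NH/\beta\rceil$. Delete actions of cost above $2H$, which are never optimal for a goal in $G$. Round costs up to multiples of $\beta$. Round each distribution to multiples of $1/M$, without enlarging its support and with $\ell_1$ error at most $2N/M$. Each transition now takes $O(\log(NH/\varepsilon))$ bits.

For $f=d(\cdot,g)$ with $g\in G$, each $P_{x,a}f$ changes by at most $\beta$. In the rounded MDP, the residuals of $(1-\beta)f$ are thus at least
$$c-(1-\beta)(c+\beta)\ge0.$$
At previously optimal actions, the residuals of $(1+4\beta)f$ are at most
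$$c+\beta+(1+4\beta)(\beta-c)\le0.$$
By Lemma 5, values change by at most $4\beta\cdot2H=\varepsilon H$. ∎

**Lemma 7 (Action Trees).** *Suppose an MDP has $N_0$ states, $m_0$ state–action pairs, at most $J$ actions per state, and costs at least $\lceil\log_2J\rceil+1$. For $k\ge2$, there is a unit-cost $k$-action MDP with at most $N_0+4m_0/k$ states and the same distances between the original states. Its diameter is larger by at most twice the largest original cost.*

*Proof.* At a state with $j$ actions, group the actions repeatedly in groups of at most $k$. This gives a tree of depth $h=\max\{1,\lceil\log_kj\rceil\}$ with $\sum_{i=1}^h\lceil j/k^i\rceil\le1+4j/k$ internal nodes. These nodes become states, and the root is the original state.

Descending between internal nodes costs $1$. Choosing a leaf executes its action at cost $c-h+1\ge1$. Each original action keeps its total cost. Leaving a tree, or reaching a node from its root, costs at most the largest original cost. Finally, convert to unit costs as in Section 2.1. ∎

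### A.2 Theorem 2: Sparse Emulation

Divide all costs by $H$, so that $0\le d\le1$ on $\mathcal S\times G$. Put $\alpha=\varepsilon/6$ and $L=\ln(8N^2k)$.

**Landmarks.** Fix an integer $1\le B\le N$. For each $(x,a)$, sort the states by decreasing probability under $P=P_{x,a}$. Cut the list into blocks of size $B$, the last possibly shorter. The first block is the head. Write $P=P^{\rm head}+\tau\nu$, where $\tau$ is the tail mass and $\nu$ is the conditional distribution on the tail.

There are at most $N^2k$ full blocks in total. A sample of $\lceil NL/B\rceil$ uniform states misses a given full block with probability at most $e^{-L}$. Hence some set $\Lambda$ of size $O(NL/B)$ meets all of them.

A landmark in one block has probability at least $1/B$ times the mass of the next block. Summing over blocks gives $P(\Lambda)\ge\tau/B$. We will use only the weaker inequality
$$\tau/B\le c+P(\Lambda). \tag{1}$$

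**The emulator.** Let $T=\lceil32BL/\alpha^2\rceil$.

- At $x\notin\Lambda$, keep each action and its cost. Replace $P$ by $\hat P=P^{\rm head}+\tau\hat\nu$, where $\hat\nu$ is the empirical distribution of $T$ independent samples from $\nu$. If $\tau=0$, nothing changes.
- At $z\in\Lambda$, replace all actions by deterministic jumps to each $y\in G\setminus\{z\}$, at cost $d(z,y)+3\alpha$.

**Two comparison functions.** Fix $g\in G$. Let $f=d(\cdot,g)$ and $Z=\Lambda\cup\{g\}$. Define
$$\psi=3f-f^2+\mathbf 1_{\mathcal S\setminus Z},\qquad v^\pm=f\pm\alpha\psi.$$
Then $0\le\psi\le3$ and $v^\pm(g)=0$.

For an action at $x\notin Z$, put
$$\Delta=c+Pf-f(x)\ge0,\qquad \sigma^2=P\big[(f-f(x))^2\big],\qquad \theta=3-2f(x)\in[1,3].$$
Since $P[f^2]-f(x)^2=\sigma^2+2f(x)(\Delta-c)$, the residuals in the original MDP are
$$c+Pv^\pm-v^\pm(x)=(1\pm\alpha\theta)\Delta\ \mp\ \alpha\big(\theta c+\sigma^2+P(Z)\big). \tag{2}$$

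**Sampling error.** Fix either sign, and let $\xi(y)=v^\pm(y)-v^\pm(x)$. Then
$$|\xi(y)|\le2|f(y)-f(x)|+\mathbf 1_Z(y)\le3,$$
so $\tau\,\nu[\xi^2]\le8\sigma^2+2P(Z)$.

Put $\eta=\alpha/16$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\nu[e^{\eta\xi}]\le\exp\big(\eta\,\nu\xi+\eta^2\nu[\xi^2]\big),$$
and likewise for $-\xi$. By independence and Markov's inequality, with probability at least $1-2e^{-L}$,
$$|(\hat\nu-\nu)\xi|\le\eta\,\nu[\xi^2]+\frac{L}{\eta T}.$$
There are at most $2N^2k$ choices of state, action, goal and sign. All these bounds therefore hold together with probability at least $1/2$. Fix such samples. By (1),
$$|(\hat P-P)v^\pm|\le\frac{\alpha\sigma^2}2+\frac{\alpha P(Z)}8+\frac{\alpha\tau}{2B}\le\alpha\big(c+\sigma^2+P(Z)\big). \tag{3}$$

**Lower estimate.** By (2) and (3), all residuals of $v^-$ outside $Z$ are nonnegative in the emulator. For a jump from $z$ to $y$, the triangle inequality gives
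$$v^-(z)\le f(z)\le d(z,y)+f(y)\le d(z,y)+3\alpha+v^-(y).$$
Lemma 5 yields $\hat d(\cdot,g)\ge v^-\ge f-3\alpha$.

**Upper estimate.** Let $v=v^++3\alpha\mathbf 1_{\mathcal S\setminus\{g\}}$. At $x\notin Z$, choose an action with $\Delta=0$. By (2) and (3), the residual of $v^+$ in the emulator is nonpositive, and hence so is that of $v$. At $z\in\Lambda\setminus\{g\}$, the jump to $g$ costs $f(z)+3\alpha\le v(z)$. Lemma 5 yields $\hat d(\cdot,g)\le v\le f+6\alpha=f+\varepsilon$.

**Size.** The number of transitions is at most
$$Nk(B+T)+|\Lambda|n=O\big(L\,(NkB/\varepsilon^2+Nn/B)\big).$$
If $\varepsilon\sqrt{n/k}\ge1$, take $B=\lceil\varepsilon\sqrt{n/k}\rceil$. Otherwise take $\Lambda=\mathcal S$, which uses at most $Nn\le N\sqrt{nk}/\varepsilon$ transitions.

If the original costs are at least $1$, then so are the jump costs in the original units. In this case we may also take $\Lambda=\emptyset$, empty heads, $\tau=1$ and $B=H$. The normalized costs are at least $1/H$, so (1) holds. The same argument then uses at most $NkT$ transitions. ∎

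Applying Theorem 2 and Lemma 6, each with accuracy $\varepsilon/2$, gives the following.

**Corollary 8.** *Fix a set $G$ of $n$ goals. For $k$-action MDPs on $N$ states with costs at least $1$ and $d\le H$ on $\mathcal S\times G$, the functions $d|_{\mathcal S\times G}$ have an $\varepsilon H$-cover of log-size*
$$O\Big(\min\big\{\varepsilon^{-1}N\sqrt{nk},\ \varepsilon^{-2}NkH\big\}\log^2(NkH/\varepsilon)\Big).$$

### A.3 Theorem 3: Exact Realization

**Theorem 3 (Exact Realization; Formal).** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. Let $|X|=n\ge2$, let $I\subseteq X$ have $r\ge1$ elements, and let $w\in[n]$ and $k\ge2$. Let $\rho$ vanish on the diagonal, and for $x\neq g$ suppose that*
$$\rho(x,g)\in[1+\delta,2]\ \text{ if }x\in I,\qquad \rho(x,g)=2\ \text{ if }x\notin I.$$
*Whenever*
$$E\ge C_\delta\, w\log n,\qquad N\ge C_\delta\Big(n\log n+rw\log n+\frac{rn}{wk}\Big),$$
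*there is a unit-cost $k$-action MDP with exactly $N$ states that realizes $\rho$ at scale $E$. Its diameter is at most $5E+2\log_2N+2$.*

**Tickets.** Identify $X$ with a subset of $[u]\times[w]$, where $u=\lceil n/w\rceil$, and write $g=(g_1,g_2)$. Let $q=\lceil2/\delta\rceil$ and $\ell=\lceil4\delta^{-2}\ln n\rceil$.

Choose words $\omega(1),\dots,\omega(u)\in[q]^\ell$, any two of which agree in at most $\delta\ell$ positions. Random words work with positive probability: by Hoeffding's inequality, a given pair fails with probability at most $e^{-\delta^2\ell/2}\le n^{-2}$.

The set of tickets is $Y=([w]\times[\ell]\times[q])\cup\{\bot\}$. Ticket $(j,t,b)$ is *valid for $g$* if $g_2=j$ and $\omega(g_1)_t=b$. The blank ticket $\bot$ is valid for no goal.

**The MDP.** We first allow many actions. The states are the disjoint union of $X$, $I\times Y$, $Y$ and a hub $o$. Their number is $N_0=O_\delta(n+rw\log n)$. Put $R=\lceil\log_2N_0\rceil+1=O_\delta(\log n)$, and take $C_\delta$ large enough that $E\ge2Rw/\delta$.

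For $s\in I$, set $p_s(s)=0$ and
$$p_s(g)=\frac{2R}{E(\rho(s,g)-1)}\in\Big[\frac{2R}E,\frac{2R}{\delta E}\Big]\qquad(g\ne s).$$
These numbers sum to at most $1$ along each row of the grid. The actions are as follows.

| Action | Available at | Cost | Next state |
|---|---|---|---|
| Draw from row $a\in[u]$ | $s\in I$ | $R$ | $(s,y)$ for a random ticket $y$ |
| Discard | $(s,y)$ | $R$ | $s$ |
| Keep | $(s,y)$ | $E$ | $y$ |
| Redeem for $g$ | $y$ valid for $g$ | $R$ | $g$ |
| Enter hub | $X\cup Y$ | $E$ | $o$ |
| Leave hub | $o$ | $E$ | any chosen state |

A draw from row $a$ selects each $h\in X$ in that row with probability $p_s(h)$. It then issues the ticket $(h_2,t,\omega(a)_t)$ for uniform $t\in[\ell]$. With the remaining probability it issues $\bot$.

**Upper estimate.** From $s\in I$, draw from row $g_1$ and discard until the ticket is valid for $g$. Then keep it and redeem it. Each draw succeeds with probability $p_s(g)$, so the expected cost is
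$$2R/p_s(g)+E=E\rho(s,g).$$
From $x\in X\setminus I$, the route through the hub costs $2E$.

**Lower estimate.** Fix $g\in X$. Set $v(x)=E\rho(x,g)$ on $X$ and $v(o)=E$. If $g\in I$, set $v(g,y)=0$ for all $y$. For $y\in Y$ and $s\in I\setminus\{g\}$, set
$$\big(v(y),\,v(s,y)\big)=\begin{cases}(R,\ E+R)&\text{if $y$ is valid for $g$},\\ (E+R,\ R+v(s))&\text{otherwise.}\end{cases}$$

We check that all residuals outside $g$ are nonnegative.

- At the hub and at states $(g,y)$, this follows from $v\ge0$.
- For entering the hub, it follows from $v\le2E$ on $X\cup Y$.
- For keeping and discarding, it follows from $E\le v(s)\le2E$.
- For redeeming a ticket valid for $g$, it follows from $v(y)=R$. Any other ticket leads to some $h\neq g$, where $v(h)\ge E$.

Finally, consider a draw from row $a$ at $s\ne g$. Let $\pi$ be the probability that its ticket is valid for $g$. The residual is
$$R+\pi(E+R)+(1-\pi)(R+v(s))-v(s)=2R\Big(1-\frac{\pi}{p_s(g)}\Big).$$
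If $a=g_1$, then $\pi=p_s(g)$. Otherwise, the draw must select $(a,g_2)$ and a position where $\omega(a)$ and $\omega(g_1)$ agree. Hence
$$\pi\le\frac{2R}{\delta E}\cdot\delta\le p_s(g).$$
Lemma 5 now gives $d=E\rho$ on $X\times X$.

**Size and diameter.** The diameter is at most $3E$, through the hub. Each state has at most $N_0$ actions, and there are $O(ru+n\ell+N_0)$ state–action pairs. Lemma 7 gives a unit-cost $k$-action MDP with at most $N$ states and diameter at most $5E$.

The state $\bot$ has only one action. If more states are needed, use a second action to attach a balanced binary tree whose leaves return to $\bot$. This preserves all existing distances and increases the diameter by at most $2\log_2N+2$. ∎

### A.4 Theorem 1: Three-Halves Law

The upper bound is Corollary 8 with $G=\mathcal S$.

For the lower bound, apply Theorem 3 with $\delta=1/2$ and $E=H/6$. For a small absolute constant $c_0>0$, take
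$$n=\Big\lceil\frac{c_0N}{\log N}\Big\rceil,\qquad w=\Big\lfloor\min\Big\{\sqrt{\frac Nk},\ \frac{H}{6C_{1/2}\log N}\Big\}\Big\rfloor,\qquad r=\Big\lceil\frac{c_0wk}{\log N}\Big\rceil.$$
For large $C$, we have $1\le w\le n$. Since $wk\le N$, we also have $r\le n$. Moreover,
$$n\log n\le2c_0N,\qquad rw\log n\le c_0N+\sqrt N\log N,\qquad \frac{rn}{wk}\le n.$$
So the hypotheses of Theorem 3 hold when $c_0$ is small and $C$ is large, and the resulting diameter is at most $H$.

Fix $I\subseteq X\subseteq[N]$. Choose $\rho(s,g)\in\{3/2,2\}$ freely for $s\in I$ and $g\in X\setminus\{s\}$. This attains every pattern of $H/4$ and $H/3$ on
$$r(n-1)=\Omega(Nwk/\log^2N)=\Omega(\Psi/\log^3N)$$
pairs. Distinct patterns are $H/12$ apart, so they need distinct cover elements when $\varepsilon<1/24$. ∎

**Optimality of Theorem 2.** Suppose every member of $\mathcal V(N,k,H)$ has an emulator on $[N]$ with costs at least $1$, error at most $H/100$ and at most $t$ transitions. Lemma 6 gives $\mathrm{Bits}_{1/50}=O(t\log(NH))$. Hence $t=\Omega\big(\Psi/(\log^3N\,\log(NH))\big)$.

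### A.5 Theorem 4: Threshold at Two

**Upper bounds.** For (a), apply Theorem 3 to $2\rho/\Phi$ with
$$\delta=2/\Phi-1,\qquad I=X,\qquad k=2,\qquad w=\lceil\sqrt{n/\log n}\rceil,\qquad E=\Phi n/2.$$
For (b), apply Lemma 7 to the complete directed graph with costs $n\rho$.

**Removing dead ends.** In both lower bounds, distances within $X$ are finite. A state thus has finite distance either to all of $X$ or to none of it. Delete the states of the second kind, and all actions that can lead to them. The remaining distances to $X$ are unchanged.

**Lower bound in (a).** Suppose $N\le n^2$ states always suffice. After multiplying costs by a factor of at least one, we may assume that the scale is exactly $\lambda$ and that costs are at least $1$. Put $H=\lambda\Phi$ and $\kappa=(\Phi-1)/(5\Phi)$.

Hidden states may have values much larger than $H$, so we first reshape the costs. Let $u(x)$ be the least expected cost of reaching the set $X$. Then $u=0$ on $X$, and
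$$u(x)\le c(x,a)+P_{x,a}u,\qquad u\le d(\cdot,g)\le u+H\quad(g\in X).$$
Replace each cost by
$$c'(x,a)=(1+\kappa)c(x,a)+P_{x,a}u-u(x)\ge\kappa.$$
At every state, add a third action that jumps to a fixed $g_0\in X$ at cost $H$. Call the new optimal cost $d'$.

For $g\in X$, the function $d(\cdot,g)-u$ has nonnegative residuals at the old actions. It takes values in $[0,H]$, so the same holds at the new actions. The nonnegative function $(1+\kappa)d(\cdot,g)-u$ has zero residual at previously optimal actions. By Lemma 5,
$$d\le d'\le(1+\kappa)d\quad\text{on }X\times X.$$
The new action then gives $d'\le3H$ on $\mathcal S\times X$.

Divide the costs by $\kappa$, and apply Corollary 8 with $G=X$, $k=3$, value bound $3H/\kappa$ and $\varepsilon=\kappa/3$. Take the union over the at most $N$ possible numbers of states. We obtain a $2\kappa H$-cover of $\lambda\mathcal Q(n,\Phi)$ of log-size $O_\Phi(N\sqrt n\log^2(n\lambda))$.

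The $2^{n(n-1)}$ tables with off-diagonal entries in $\{\lambda,\lambda\Phi\}$ belong to this class. They are pairwise $5\kappa H$ apart. Therefore
$$n(n-1)=O_\Phi\big(N\sqrt n\log^2(n\lambda)\big),$$
which is the claim.

**Lower bound in (b): the quasimetric.** Let $t=\lfloor n/3\rfloor$ and $K=\lceil3\log_2t\rceil$. Choose sets $F_1,\dots,F_t\subseteq[t]$, each of size at least $t/3$, so that no $K$ of them have $K$ common elements. Uniformly random subsets work for large $t$, since they fail with probability at most $te^{-t/18}+t^{2K}2^{-K^2}$.

Take points $s_i,g_j,e_i$ for $i,j\in[t]$, and up to two isolated points. Add unit edges
$$s_i\to g_j\quad(j\in F_i),\qquad g_j\to e_i\quad(j\notin F_i).$$
Let $\rho$ be the directed path distance truncated at $\Phi$. There is no path from $s_i$ to $e_i$, so $\rho(s_i,e_i)=\Phi$.

Consider an MDP with $m$ state–action pairs and $\rho\le d\le D\rho$ on these points. Every remaining state has an action, so there are at most $m$ states.

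For each state $x$, let $\mathrm{Top}(x)$ consist of the $K$ indices $j$ with smallest $d(x,g_j)$, breaking ties arbitrarily. Define
$$U_i=\{x:\mathrm{Top}(x)\subseteq F_i\},\qquad W_j=\{x:j\in\mathrm{Top}(x)\}.$$
Each state lies in fewer than $K$ sets $U_i$ and in exactly $K$ sets $W_j$. Hence at most $mK^2$ pairs $(i,j)$ have $U_i\cap W_j\ne\emptyset$. Also $g_j\in W_j$, and $s_i\in U_i$ because $D<\Phi$ and $|F_i|\ge K$.

**Every other pair needs a direct exit.** Suppose $j\in F_i$ and $U_i\cap W_j=\emptyset$. Let
$$\varphi(x)=d(x,e_i)-d(x,g_j).$$
Then $\varphi(s_i)\ge\Phi-D$, and $\varphi\le d(g_j,e_i)\le D\Phi$ everywhere.

If $x\notin U_i\cup W_j$, some $j'\in\mathrm{Top}(x)\setminus F_i$ satisfies $d(x,g_{j'})\le d(x,g_j)$. Since $d(g_{j'},e_i)\le D$, this gives $\varphi(x)\le D$.

Run a stationary optimal policy from $s_i$ toward $g_j$, and let $x_T$ be its first state outside $U_i$. Since $g_j\notin U_i$, this exit occurs almost surely, and no later than the arrival at $g_j$. The actions used have zero residual for $d(\cdot,g_j)$ and nonnegative residual for $d(\cdot,e_i)$. So $\varphi$ is a bounded submartingale along the trajectory up to time $T$. Optional stopping gives
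$$\Phi-D\le\mathbb E\,\varphi(x_T)\le D+D\Phi\,\Pr[x_T\in W_j].$$
Therefore
$$\Pr[x_T\in W_j]\ge\gamma:=\frac{\Phi-2D}{D\Phi}>0.$$

For $x\in U_i$, let $\mu_{i,x,a}$ be $P_{x,a}$ conditioned on leaving $U_i$, whenever that event has positive probability. The law of $x_T$ is a mixture of these distributions. One of them must satisfy $\mu_{i,x,a}(W_j)\ge\gamma$.

**Counting exits.** There are at most $mK$ triples $(i,x,a)$ with $x\in U_i$. Since $\sum_j\mu_{i,x,a}(W_j)=K$, each triple serves at most $K/\gamma$ indices $j$. Counting all pairs with $j\in F_i$ gives
$$\frac{t^2}{3}\le\sum_i|F_i|\le mK^2+\frac{mK^2}{\gamma}.$$
Hence $m=\Omega(\gamma n^2/\log^2n)$. ∎
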